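\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\title[A local--global principle on regular graphs]{A local--global principle for random Markov generators on arbitrary regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how well the reciprocal exit rates predict the invariant distribution of a non-reversible continuous-time random walk on a connected $d$-regular graph, when each rate is the product of a vertex weight and a positive random edge weight. Our first two results concern i.i.d.\ directed edge weights, symmetrically distributed (for instance, i.i.d.) vertex weights, and correlations taken over both the weights and a uniformly random pair of adjacent states. We show that the true and predicted relative probabilities of the two states have correlation at least an absolute positive constant, with no moment assumption and no further assumption on the graph. If the edge law is fixed with finite mean and the weights have square-integrable logarithms, then the correlation of the log-ratios is at least $1/\sqrt2-o(1)$ as $d\to\infty$, and this value is sharp. Finally, for a fixed edge law with finite variance and square-integrable logarithm, we allow the two directions of an edge to be dependent and identify the leading correction to the predicted ratios. In this setting the prediction is asymptotically exact, up to normalization and outside a vanishing fraction of the states, whenever $d\to\infty$ and the spectral gap is at least of order $1/d$. This covers Gaussian Arrhenius dynamics on the hypercube with random forces of any fixed strength.
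\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent
{\bf Background.} The invariant distribution $\pi_Q$ of an irreducible Markov generator $Q$ on $[n]$ depends on every transition rate, whereas the exit rate $q_i=\sum_{j\neq i}Q_{i,j}$ can be measured at the single state $i$. For a positive vector $x$, let $\nu_x$ be the probability distribution proportional to $1/x$. The principle of ``low rattling'' \cite{Chv}, in the Markov chain formulation of Calvert and Randall \cite{CR24}, asserts that in a disordered system the local quantity $\nu_q$ predicts the global quantity $\pi_Q$. The prediction is judged by the \emph{local--global correlation}
\begin{equation}\label{eq:rho}
\rho=\Corr_u(\log\pi_Q,\log\nu_q),
\end{equation}
where the subscript $u$ refers to a uniformly random state, with $Q$ held fixed. There are generators with $\rho<0$, so the principle is a claim about typical rates.

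For non-reversible chains, the available theorems of this kind concern the complete graph. Bordenave, Caputo, and Chafa\"i \cite{BCC} proved that $\pi_Q$ is asymptotically uniform for i.i.d.\ rates with four moments. Calvert, den Hollander, and Randall \cite{CdHR} added arbitrary vertex weights and showed that $\|\pi_Q-\nu_q\|_{\mathrm{TV}}\to0$ when the edge weights have more than four moments. Calvert \cite{Cal} reduced this assumption to finite variance, obtained entrywise convergence, and allowed opposite rates to be dependent. The proofs in \cite{CdHR,Cal} use the fact that two or three jumps spread the walk over the whole state space. Invariant measures on sparse graphs have been analyzed by exploiting special structure, such as a Dirichlet environment \cite{Sab} or the randomness of the graph itself \cite{BCS}.

Two questions stand out. The first, raised in \cite{CdHR}, is whether correlation survives for heavy-tailed weights, where the jump chain can have a highly non-uniform invariant distribution. The second is whether it survives on sparse state spaces like the hypercube, where it is observed numerically \cite{CR24,CR25}. Calvert and Randall \cite{CR25} proved a bound for reversible Gaussian rates on regular graphs and asked for a non-reversible counterpart. The obstacle is the lack of a usable formula for $\pi_Q$.

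\medskip\noindent
{\bf Goal.} We show that a form of the local--global principle holds on \emph{every} connected regular graph and for \emph{every} law of positive i.i.d.\ edge weights. It concerns the relative probabilities of adjacent states, which on the complete graph means all pairs of states. Under moment assumptions and for large degree, we find the sharp constant, and we deduce that $\rho\to1$ for driven dynamics on the hypercube.

\medskip\noindent
{\bf Model.} Let $G$ be a connected simple $d$-regular graph on $[n]$, with $d\geq2$. To each edge $\{i,j\}$ attach an independent copy $(X_{i,j},X_{j,i})$ of an exchangeable pair, whose marginal law $\mathcal L$ is non-degenerate and gives full mass to $(0,\infty)$. We write $X$ for a variable with law $\mathcal L$. Given vertex weights $\theta\in(0,\infty)^n$, the off-diagonal rates are
\[
Q_{i,j}=\theta_iX_{i,j}\quad\text{if } i\sim j,\qquad Q_{i,j}=0\quad\text{otherwise.}
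\]
We speak of the \emph{independent case} when $X_{i,j}$ and $X_{j,i}$ are independent. On the complete graph this is the model of \cite{CdHR}, and the general case is the model of \cite{Cal}, except that we exclude zero weights to ensure irreducibility. Regularity is a natural restriction: if all weights equal one, then $\pi_Q$ is uniform while $\nu_q$ is inversely proportional to the degree.

Let $(I,J)$ be a uniformly random directed edge of $G$, independent of the weights. The true and predicted log-ratios across this edge are
\[
\eta=\log\frac{\pi_Q(J)}{\pi_Q(I)}\qquad\text{and}\qquad\xi=\log\frac{\nu_q(J)}{\nu_q(I)}.
\]
Without a subscript, $\E$ and $\Corr$ refer to the weights and the edge together. On the complete graph, $\Corr(\eta,\xi)$ is obtained from \eqref{eq:rho} by averaging the covariance and the two variances over the weights.

We call the vertex weights \emph{symmetric} if they are independent of the edge weights and if $\theta_i/\theta_j$ has the same law as $\theta_j/\theta_i$ whenever $i\sim j$.

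\begin{remark}\label{rem:sym}
Constant and i.i.d.\ vertex weights are symmetric. If every edge of $G$ is reversed by some automorphism, as for complete graphs, hypercubes, and tori, then our results for symmetric vertex weights hold for all vertex weights independent of the edge weights. Indeed, composing $\theta$ with a uniformly random automorphism makes it symmetric and does not change the law of $(\eta,\xi)$.
\end{remark}

\medskip\noindent
{\bf Main results.} For a general law $\mathcal L$, the log-ratios need not be integrable. Our first result therefore compares the conditional probabilities of $J$ given $\{I,J\}$.

\begin{theorem}\label{thm:univ}
There is an absolute constant $c>0$ such that, in the independent case, for every $G$, every $\mathcal L$, and all symmetric vertex weights,
\[
\Corr\left(\frac{\pi_Q(J)}{\pi_Q(I)+\pi_Q(J)},\ \frac{\nu_q(J)}{\nu_q(I)+\nu_q(J)}\right)\geq c.
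\]
\end{theorem}

Theorem \ref{thm:univ} has no small parameter. It applies to weights with infinite mean, to graphs of bounded degree, and to rates $e^{-\beta B_{i,j}}$ with i.i.d.\ directed barriers, uniformly in the inverse temperature $\beta$. The constant produced by our proof is extremely small; the content of the theorem is that it does not depend on anything. The next result gives the correct constant for large degree. Here and below, a law is \emph{fixed} if it does not vary with $G$. A law with finite mean is always scaled to have mean one.

\begin{theorem}\label{thm:sharp}
Consider the independent case with $\mathcal L$ fixed, $\E X<\infty$, and $\E\log^2X<\infty$. As $d\to\infty$, uniformly over $G$ and over symmetric vertex weights with square-integrable logarithms,
\[
\Corr(\eta,\xi)\geq\frac1{\sqrt2}-o(1)\qquad\text{and}\qquad\frac{\Cov(\eta,\xi)}{\Var(\xi)}=1+o(1).
\]
If, in addition, $\E X^2<\infty$ and $\theta$ is constant, then $\Corr(\eta,\xi)=1/\sqrt2+o(1)$.
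\end{theorem}

A correlation $\rho$ near $1/\sqrt2$ and a regression slope near one were observed for exponential rates in \cite[Figure 4]{CR24}. Across edges, these values turn out not to depend on the graph. They come from Foster's theorem, which determines the average effective resistance across an edge from the numbers of vertices and edges alone.

Our third result allows opposite rates to be dependent. It expresses the leading correction to $\nu_\theta$ through the local imbalance
\[
b_i=\frac1d\sum_{k:\,k\sim i}(X_{k,i}-X_{i,k}),
\]
whose standard deviation is of order $d^{-1/2}$ unless the edge weights are symmetric.

\begin{theorem}\label{thm:exp}
Fix the law of the pair $(X_{i,j},X_{j,i})$, with $\E X^2<\infty$ and $\E\log^2X<\infty$. As $d\to\infty$, uniformly over $G$ and all vertex weights,
\[
\E\left(\eta-\log\frac{\theta_I}{\theta_J}-(b_J-b_I)\right)^2=o(1/d).
\]
\end{theorem}

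To compare distant states, we expect some geometric assumption to be needed, since on a long cycle the errors accumulate as in Sinai's random potential. Let $\gamma$ denote the spectral gap of simple random walk on $G$, that is, one minus the second largest eigenvalue of its transition matrix.

\begin{corollary}\label{cor:global}
Fix the law of the pair $(X_{i,j},X_{j,i})$, with $\E\log^2X<\infty$, and consider a sequence of graphs with $d\to\infty$. Assume either that
\begin{itemize}
\item[(a)] we are in the independent case, $\E X<\infty$, and $\liminf\gamma>0$; or that
\item[(b)] $\E X^2<\infty$ and $\liminf d\gamma>0$.
\end{itemize}
Then, for arbitrary vertex weights,
\[
\E\Var_u\big(\log(\pi_Q/\nu)\big)\to0,\qquad\nu\in\{\nu_q,\nu_\theta\}.
\]
If $\Var_u(\log\theta)$ exceeds a positive constant with probability tending to one, then $\rho\to1$ in probability.
\end{corollary}

Part (a) gives the correlation close to one that was anticipated in \cite{CdHR}, for heavy-tailed weights with finite mean and non-trivial vertex weights. Part (b) includes the hypercube, where $\gamma=2/d$. This is a borderline case, which needs the error $o(1/d)$ of Theorem \ref{thm:exp} rather than $O(1/d)$. In particular, consider the Arrhenius rates
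\[
Q_{i,j}=\exp(E_i-B_{i,j}+F_{i,j}),\qquad B_{i,j}=B_{j,i},\quad F_{i,j}=-F_{j,i},
\]
with independent centered Gaussian wells, barriers, and forces of any three fixed positive variances. Then $\rho\to1$ on the hypercube. This supplies, in the limit of large dimension, the non-reversible bound sought in \cite{CR25}.

The proofs start from the observation that the ratio of two stationary probabilities is a ratio of two escape probabilities, whose dependence on the rates leaving the two states is explicit. We never estimate the coefficients in this dependence by following the walk. Instead, we average two deterministic relations over the edges. One is Tetali's non-reversible extension \cite{Tet} of Foster's theorem \cite{Fos}. The other is the stationarity equation tested against the reciprocal of its solution, a device that goes back to Moser \cite{Mos}. In the independent case they give
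\begin{equation}\label{eq:key}
\E\min\{1,(\eta-\xi)^2\}\leq50\,\kappa
\end{equation}
on every regular graph, where $\kappa$, defined in \eqref{eq:kappa}, measures the non-uniformity of a single row of the jump chain. Theorem \ref{thm:univ} then follows from a quantitative form of the Harris inequality, which produces a covariance of the same order $\kappa$.

\medskip\noindent
{\bf Open problems.} What is the best constant in Theorem \ref{thm:univ}? On the complete graph, does that theorem hold for $\Corr(\eta,\xi)$ whenever this correlation is defined? Corollary \ref{cor:global} does not prevent $\pi_Q$ from placing much of its mass on a few exceptional states, so it does not imply convergence in total variation. Under which further assumptions does that follow?

\medskip\noindent
{\bf Organization.} Section \ref{sec:escape} contains the estimates of escape probabilities and the proof of \eqref{eq:key}. Theorems \ref{thm:univ} and \ref{thm:sharp} are proved in Sections \ref{sec:univ} and \ref{sec:sharp}. Section \ref{sec:exp} proves Theorem \ref{thm:exp} and Corollary \ref{cor:global}.

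\section{Estimates of escape probabilities}\label{sec:escape}

Let $S_i=\sum_{j\sim i}X_{i,j}$, let $\wh Q_{i,j}=X_{i,j}/S_i$ be the kernel of the jump chain, and let $\wh\pi$ be its invariant distribution. Since $\pi_Q(i)\propto\wh\pi(i)/q_i$,
\begin{equation}\label{eq:diff}
\eta-\xi=\log\wh\pi(J)-\log\wh\pi(I).
\end{equation}
For a directed edge $(i,j)$, let $h_{i,j}(k)$ be the probability that the jump chain started from $k$ hits $j$ before $i$, so that $h_{i,j}(i)=0$ and $h_{i,j}(j)=1$. This function does not depend on the weights of the edges leaving $i$ or $j$. The probability of reaching $j$ from $i$ before returning to $i$ is
\[
\alpha_{i,j}=\sum_k\wh Q_{i,k}\,h_{i,j}(k).
\]

We use two classical facts about a connected network on $[n]$ with conductances $c_{k,l}$ and effective resistances $\mathcal R(i,j)$; see \cite{Fos,LP}. Dirichlet's principle gives $\sum_{\{k,l\}}c_{k,l}(h(k)-h(l))^2\geq1/\mathcal R(i,j)$ whenever $h(i)=0$ and $h(j)=1$. Foster's theorem states that $\sum_{\{i,j\}}c_{i,j}\mathcal R(i,j)=n-1$. The next lemma is known: its inequality is a form of the result of \cite{Tet}, and the comparison with the symmetrized chain is standard (see, e.g., \cite{GL}).

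\begin{lemma}\label{lem:det}
For every directed edge $(i,j)$, with $h=h_{i,j}$,
\begin{equation}\label{eq:energy}
\wh\pi(i)\alpha_{i,j}=\wh\pi(j)\alpha_{j,i}=\frac12\sum_{k,l}\wh\pi(k)\wh Q_{k,l}\,(h(k)-h(l))^2.
\end{equation}
Moreover, summing over all directed edges,
\begin{equation}\label{eq:sumrules}
\sum_{(i,j)}\frac{\wh Q_{i,j}}{\alpha_{i,j}}\leq2(n-1)\qquad\text{and}\qquad\sum_{(i,j)}\wh Q_{i,j}\frac{\alpha_{j,i}}{\alpha_{i,j}}=n.
\end{equation}
\end{lemma}

\begin{proof}
The function $h-\wh Qh$ equals $-\alpha_{i,j}$ at $i$, equals $\alpha_{j,i}$ at $j$, and vanishes elsewhere. Summing it against $\wh\pi$ and against $\wh\pi h$, and using stationarity, gives the two equalities in \eqref{eq:energy}.

Take $c_{k,l}=\frac12(\wh\pi(k)\wh Q_{k,l}+\wh\pi(l)\wh Q_{l,k})$. By \eqref{eq:energy} and Dirichlet's principle, $\wh\pi(i)\alpha_{i,j}\geq1/\mathcal R(i,j)$. The first sum in \eqref{eq:sumrules} is therefore at most
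\[
\sum_{(i,j)}\wh\pi(i)\wh Q_{i,j}\mathcal R(i,j)=2\sum_{\{i,j\}}c_{i,j}\mathcal R(i,j)=2(n-1).
\]
The second sum equals $\sum_j\sum_i\wh\pi(i)\wh Q_{i,j}/\wh\pi(j)=n$.
\end{proof}

From now on, $h=h_{I,J}$. Number the edges leaving $I$ by $1,\dots,d$, without reference to the weights and with $(I,J)$ first. Let $X_k$ be the weight of the $k$-th edge and let $a_k\in[0,1]$ be the value of $h$ at its endpoint, so that $a_1=1$. Set
\[
S=\sum_kX_k,\qquad W=\sum_ka_kX_k,\qquad p_k=\frac{X_k}S,\qquad U=\frac WS=\alpha_{I,J}.
\]
A prime denotes the corresponding object for the reversed edge $(J,I)$, for which $h$ is replaced by $1-h$. Since $(J,I)$ is also uniform, exchanging primed and unprimed variables preserves their joint law. With $\tau=\log(\theta_I/\theta_J)$, \eqref{eq:diff} and \eqref{eq:energy} give
\begin{equation}\label{eq:rep}
\xi=\tau+\log\frac S{S'},\qquad\eta=\tau+\log\frac W{W'},\qquad\eta-\xi=\log\frac U{U'}.
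\end{equation}
There are $nd$ directed edges, so \eqref{eq:sumrules} implies that
\begin{equation}\label{eq:avg}
\E\left(\frac{dX_1}W\right)\leq2\qquad\text{and}\qquad\E\left(\frac{dX_1}W\,U'\right)=1.
\end{equation}

For the rest of this section we are in the independent case. Let $\F$ be generated by $(I,J)$ and the weights of the directed edges that do not leave $I$ or $J$. The coefficients $a_k,a_k'$ are $\F$-measurable, while the $2d$ weights $X_k,X_k'$ are i.i.d.\ and independent of $\F$. Define
\begin{equation}\label{eq:kappa}
V=\frac{d\sum_kp_k^2-1}{d-1}\in[0,1],\qquad\kappa=\E V\in(0,1].
\end{equation}
Because the $p_k$ are exchangeable and sum to one,
\begin{equation}\label{eq:pp}
\E p_k=\frac1d,\qquad\E(p_kp_l)=\frac{1-\kappa}{d^2}+\frac\kappa d\,\mathbf 1_{\{k=l\}}.
\end{equation}
Finally, we introduce the $\F$-measurable variables
\begin{gather*}
\bar a=\frac1d\sum_ka_k,\qquad v=\frac1d\sum_k(a_k-\bar a)^2,\qquad A=\kappa+(1-\kappa)\bar a,\\
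L=\E\left(\frac{dX_1}W\,\Big|\,\F\right),\qquad R=\frac{v+\kappa(1-\bar a)^2}{A^2}.
\end{gather*}
The next lemma shows that $U$ is close to $A$, and that $A$ is close to $A'$.

\begin{lemma}\label{lem:main}
In the independent case, $\E L\leq2$ and $R\leq1/A\leq L$. Furthermore,
\[
\E\big((U/A-1)^2\mid\F\big)=\kappa R,\qquad\E\log^2(A/A')\leq2\kappa,
\]
and \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
The bound $\E L\leq2$ is the first part of \eqref{eq:avg}. By \eqref{eq:pp} and $a_1=1$, we have $\E(dp_1U\mid\F)=A$. Since $L=\E(dp_1/U\mid\F)$, the Cauchy--Schwarz inequality gives $LA\geq(\E(dp_1))^2=1$.

Again by \eqref{eq:pp}, $U$ has conditional mean $\bar a$ and conditional variance $\kappa v$. As $A-\bar a=\kappa(1-\bar a)$, this proves the formula for the conditional second moment. The numerator of $R$ is at most $\bar a+\kappa(1-\bar a)=A$, so $R\leq1/A$.

Given $\F$, the primed and unprimed weights are independent. The second part of \eqref{eq:avg} therefore reads $\E(L\bar a')=1$. Consequently,
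\[
\E\cosh\Big(\log\frac A{A'}\Big)=\E\Big(\frac{A'}A\Big)\leq\E(LA')=\kappa\,\E L+1-\kappa\leq1+\kappa,
\]
where the first equality uses the symmetry between $A$ and $A'$. The bound on $\E\log^2(A/A')$ follows from $\cosh x\geq1+x^2/2$.

Lastly, $\min\{1,|\log x|\}\leq2|x-1|$ for $x>0$, and so
\[
\min\{1,|\eta-\xi|\}\leq2|U/A-1|+|\log(A/A')|+2|U'/A'-1|.
\]
The right-hand side has $L^2$ norm at most $5\sqrt{2\kappa}$, which is \eqref{eq:key}.
\end{proof}

We also need to know that the exit rates fluctuate on a scale at least comparable to $\sqrt\kappa$.

\begin{lemma}\label{lem:gamma}
In the independent case, $\Gamma=(S-S')/(S+S')$ satisfies
\[
\E\Gamma^2=\tfrac12\E\big(V(1+\Gamma)^2\big)\geq\kappa/10.
\]
\end{lemma}

\begin{proof}
Expand the square of $\Gamma=\sum_k(X_k-X_k')/(S+S')$. The cross terms have mean zero, as is seen by swapping $X_k$ and $X_k'$. By exchangeability of all $2d$ weights,
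\[
\E\Gamma^2=d\,\E\frac{(X_1-X_2)^2}{(S+S')^2}=\frac d4\,\E\big((p_1-p_2)^2(1+\Gamma)^2\big).
\]
The average of $(p_k-p_l)^2$ over $k\neq l$ is $2V/d$, which gives the identity. Since $V\leq1$ and $\Gamma$ is symmetric,
\[
\kappa\leq\E\big(V;\,\Gamma\geq-\tfrac12\big)+\P\big(\Gamma<-\tfrac12\big)\leq8\,\E\Gamma^2+2\,\E\Gamma^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:univ}}\label{sec:univ}

Both $W$ and $S$ increase with the weights $X_k$, so they are positively associated given $\F$. We must make this quantitative, although the coefficients $a_k$ may be very small and $\mathcal L$ may have no moments. Laplace transforms are suited to this. Let
\[
\psi(\lambda)=-\log\E e^{-\lambda X},\qquad\Phi(\lambda)=d\,\psi(\lambda),\qquad\Phi_a(\lambda)=\sum_k\psi(a_k\lambda),
\]
so that $\E e^{-\lambda S}=e^{-\Phi(\lambda)}$ and $\E(e^{-\lambda W}\mid\F)=e^{-\Phi_a(\lambda)}$. These functions are continuous, concave, and strictly increasing from $0$ to $\infty$. A dot denotes the derivative in $\lambda$.

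\begin{lemma}\label{lem:laplace}
In the independent case, for every $\lambda>0$,
\begin{equation}\label{eq:sandwich}
e^{-\Phi(\lambda)}\leq e^{-\Phi_a(\lambda)}\leq L/\Phi(\lambda).
\end{equation}
If $\lambda\leq\mu$ and $\Phi_a(\lambda)\geq1$, then
\begin{equation}\label{eq:cov}
\Cov\big(e^{-\lambda W},e^{-\mu S}\mid\F\big)\geq\frac\kappa{360}\cdot\frac{e^{-2\Phi(\mu)}}{\Phi(\mu)}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:sandwich} holds because $a_k\leq1$. For the second, we use $a_1=1$ to write
\[
L=d\int_0^\infty\E(X_1e^{-sW}\mid\F)\,ds=\int_0^\infty\dot\Phi(s)\,e^{-\Phi_a(s)}\,ds\geq\Phi(\lambda)\,e^{-\Phi_a(\lambda)}.
\]

By independence, the covariance in \eqref{eq:cov} equals $e^{-\Phi_a(\lambda)-\Phi(\mu)}(e^D-1)$, where
\[
D=\sum_k\big(\psi(a_k\lambda)+\psi(\mu)-\psi(a_k\lambda+\mu)\big).
\]
Concavity gives both $\psi(a_k\lambda+\mu)-\psi(\mu)\leq a_k\lambda\dot\psi(\lambda)$ and $a_k\leq\psi(a_k\lambda)/\psi(\lambda)$. Hence, with $H(\lambda)=\Phi(\lambda)-\lambda\dot\Phi(\lambda)\geq0$,
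\[
D\geq\Phi_a(\lambda)\,\frac{H(\lambda)}{\Phi(\lambda)}\geq\frac{H(\lambda)}{\Phi(\mu)}.
\]
Define $\lambda_*$ by $\Phi(\lambda_*)=1$. Then $\lambda\geq\lambda_*$, and $H$ is non-decreasing by concavity. It remains to show that $H(\lambda_*)\geq\kappa/360$.

The variable $Y=e^{1-\lambda_*S}$ has mean one, and $H(\lambda_*)=\E(Y\log Y)$. The elementary inequalities $y\log y-y+1\geq(\sqrt y-1)^2$ and $|e^{x/2}-1|\geq\frac13\min\{1,|x|\}$ yield
\[
\E\min\{1,(\lambda_*S-1)^2\}\leq9H(\lambda_*).
\]
Now $\Gamma=\tanh(\frac12\log(\lambda_*S)-\frac12\log(\lambda_*S'))$. The function $|\tanh|$ is subadditive, and $|\tanh(\frac12\log z)|=|z-1|/(z+1)\leq\min\{1,|z-1|\}$. Therefore $\E\Gamma^2\leq36H(\lambda_*)$, and Lemma \ref{lem:gamma} completes the proof.
\end{pro of}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
The two variables in the theorem are $(1+f)/2$ and $(1+g)/2$, where, by \eqref{eq:rep},
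\[
f=\tanh\frac\eta2=\frac{e^\tau W-W'}{e^\tau W+W'},\qquad g=\tanh\frac\xi2=\frac{e^\tau S-S'}{e^\tau S+S'}.
\]
Both $f$ and $g$ have mean zero, since they change sign when the edge is reversed. By \eqref{eq:key}, $\E(f-g)^2\leq200\kappa$. It suffices to find an absolute constant $c_1>0$ with
\begin{equation}\label{eq:fg}
\E(fg)\geq c_1\kappa,
\end{equation}
because then
\[
\Corr(f,g)\geq\frac{2\E(fg)}{\E f^2+\E g^2}=\frac{2\E(fg)}{2\E(fg)+\E(f-g)^2}\geq\frac{c_1}{c_1+100}.
\]

Since the vertex weights are symmetric, we can write $\tau=\omega t$, where $t=|\tau|$ and $\omega$ is a uniform sign independent of $t$, the edge, and the edge weights. For the rest of the proof, we condition on $\F$ and $t$ without showing this in the notation. The remaining variables $\omega,X_k,X_k'$ are independent. Both $f$ and $g$ are non-decreasing in $\omega$ and the $X_k$, and non-increasing in the $X_k'$. Moreover, $g$ still has mean zero.

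The Harris inequality \cite{Har} states that two bounded coordinatewise non-decreasing functions of independent real variables have non-negative covariance. Thus, if $\mathcal G$ is generated by some of the remaining variables, then both terms on the right of
\begin{equation}\label{eq:harris}
\E(fg)=\Cov(f,g)=\E\Cov(f,g\mid\mathcal G)+\Cov\big(\E(f\mid\mathcal G),\E(g\mid\mathcal G)\big)
\end{equation}
are non-negative. The event $\{L\leq8,\ L'\leq8\}$ has unconditional probability at least $1/2$, by Lemma \ref{lem:main}. So it is enough to prove the conditional version of \eqref{eq:fg} on this event.

Let $T_a,T_a',T,T'$ be independent auxiliary variables with survival functions $e^{-\Phi_a}$, $e^{-\Phi_{a'}}$, $e^{-\Phi}$, $e^{-\Phi}$. Equivalently, each has the law of a standard exponential variable divided by $W$, $W'$, $S$, or $S'$. Define
\[
x_0=24,\qquad x_{m+1}=16e^{x_m},\qquad\lambda_m=\Phi^{-1}(x_m),\qquad c_0=\tfrac12e^{-x_2}.
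\]
By \eqref{eq:sandwich}, all four survival functions lie between $e^{-\Phi}$ and $8/\Phi$. Hence, for $m\in\{0,1,2\}$, each of the four variables lies in $(\lambda_m,\lambda_{m+1}]$ with probability at least
\[
e^{-x_m}-8/x_{m+1}=\tfrac12e^{-x_m}\geq c_0.
\]
Also, $\Phi_a(\lambda_0)\geq\log3>1$. We distinguish two cases, according to whether the vertex weights or the edge weights supply the covariance.

Suppose first that $e^t\lambda_2\geq\lambda_3$. We have
\[
\E(f\mid\omega)=2\P(T_a<e^{\omega t}T_a'\mid\omega)-1,\qquad\E(g\mid\omega)=2\P(T<e^{\omega t}T'\mid\omega)-1.
\]
Applying \eqref{eq:harris} with $\mathcal G$ generated by $\omega$ gives
\[
\E(fg)\geq\P\big(|\log(T_a/T_a')|<t\big)\,\P\big(|\log(T/T')|<t\big)\geq c_0^4\geq c_0^4\kappa,
\]
because both events occur when all four variables lie in $(\lambda_2,\lambda_3]$.

Suppose next that $e^t\lambda_2<\lambda_3$. On $\{\omega=1\}$, averaging over the primed weights turns $f$ and $g$ into
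\[
1-2\int e^{-\lambda W}\,\P(e^tT_a'\in d\lambda)\qquad\text{and}\qquad1-2\int e^{-\mu S}\,\P(e^tT'\in d\mu).
\]
We apply the decomposition \eqref{eq:harris} first to $\omega$ and then, given $\omega=1$, to $(X_1,\dots,X_d)$. This yields
\[
\E(fg)\geq2\iint\Cov\big(e^{-\lambda W},e^{-\mu S}\big)\,\P(e^tT_a'\in d\lambda)\,\P(e^tT'\in d\mu).
\]
The integrand is non-negative. With probability at least $c_0^2$, we have $T_a'\in(\lambda_0,\lambda_1]$ and $T'\in(\lambda_1,\lambda_2]$, and then $\lambda_0\leq\lambda\leq\mu\leq\lambda_3$. By \eqref{eq:cov},
\[
\E(fg)\geq\frac{c_0^2\,e^{-2x_3}}{180\,x_3}\,\kappa.
\]
Together, the two cases establish \eqref{eq:fg}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

In this section and the next, the law of the pair $(X_{i,j},X_{j,i})$ is fixed, with $\E X=1$ and $\E\log^2X<\infty$. Constants $C$ may depend on this law. Limits are taken along an arbitrary sequence of graphs with $d\to\infty$, which gives uniformity over $G$. The scale of the exit rates is
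\[
s_d^2=\Var(\log S).
\]
We begin with some facts that involve only $\mathcal L$.

\begin{lemma}\label{lem:rows}
We have $s_d\to0$, $\liminf d\kappa>0$, and $\kappa\leq(1+o(1))s_d^2$. If $\sigma^2=\Var(X)$ is finite, then $s_d^2\leq(\sigma^2+o(1))/d$.
\end{lemma}

\begin{proof}
We may work in the independent case. By the law of large numbers, $S/d\to1$ in $L^1$. By Jensen's inequality, and because $\log^2x\leq x$ for $x\geq1$,
\[
\log^2(S/d)\leq\frac1d\sum_k(X_k+\log^2X_k).
\]
The right-hand side is uniformly integrable, so $s_d\to0$. Next, \eqref{eq:pp} gives
\[
d\kappa=\tfrac12\E\big((X_1-X_2)^2(d/S)^2\big),
\]
and Fatou's lemma shows that $\liminf d\kappa>0$.

Fix $\eps\in(0,1)$. As the weights are non-negative, $\P(S-X_1<(1-\eps)d)$ decays exponentially in $d$ by Chernoff's bound. If $S\geq(1-\eps)d$ and $S'\leq(1+\eps)d$, then $1+\Gamma\geq1-\eps$. Since $|\Gamma|\leq\frac12|\log(S/S')|$, Lemma \ref{lem:gamma} implies that
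\[
s_d^2\geq2\,\E\Gamma^2\geq(1-\eps)^2\,\P\big(S'\leq(1+\eps)d\big)\big(\kappa-\P(S<(1-\eps)d)\big)=\big((1-\eps)^2-o(1)\big)\kappa.
\]
Finally, with $\log_+=\max\{\log,0\}$,
\[
s_d^2\leq\E\log^2(S/d)\leq\frac{\sigma^2}{(1-\eps)^2d}+\E\big(\log_+^2(d/X_1)\big)\,\P\big(S-X_1<(1-\eps)d\big).
\]
Letting $d\to\infty$ and then $\eps\to0$ proves the last two claims.
\end{proof}

The next lemma says that, from most neighbors of $I$, the walk is about equally likely to hit $I$ or $J$ first. No mixing assumption is involved. The reason is that the energy identity \eqref{eq:energy} leaves no slack in Foster's bound. We allow dependent pairs here, for use in Section \ref{sec:exp}.

\begin{lemma}\label{lem:flat}
Suppose that $\wh\pi(J)/\wh\pi(I)\to1$ in probability. Let $K$ be a uniformly random neighbor of $I$ other than $J$. Then $h(K)\to1/2$ and $W/d\to1/2$ in probability. By symmetry, the same holds for a uniformly random neighbor of $J$ other than $I$, and for $W'/d$.
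\end{lemma}

\begin{proof}
We first show that $h(K)$ is nearly independent of the pair $(X_{I,K},X_{K,I})$. For $z\in\{I,J\}$, let $r_z$ be $S_K$ times the probability that the jump chain from $K$ makes its first visit to $\{I,J,K\}$ after time zero at $z$. Then
\[
h(K)=\frac{r_J}{r_I+r_J},\qquad r_I+r_J\geq S_K\,\alpha_{K,I}.
\]
By conditioning on the first jump, we see that neither $r_J$ nor $r_I-X_{K,I}$ depends on the pair. Let $h^\circ=r_J/(r_I-X_{K,I}+r_J)$, with $0/0=0$. Then $h^\circ$ is independent of the pair, and
\[
0\leq h^\circ-h(K)\leq\frac{X_{K,I}}{r_I+r_J}\leq\frac{\wh Q_{K,I}}{\alpha_{K,I}}.
\]
Since $(K,I)$ is a uniformly random directed edge, the last expression has mean at most $2/d$ by \eqref{eq:sumrules}. As $X$ is integrable, it follows that
\begin{equation}\label{eq:decouple}
\E\big(X_{I,K}\,h(K)^m\big)=\E h(K)^m+o(1)=\E\big(X_{K,I}\,h(K)^m\big),\qquad m\in\{1,2\}.
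\end{equation}
In particular, $\E W/d=\E h(K)+o(1)$. The same holds for $\E U$, because $|U-W/d|\leq|1-S/d|$.

The variable $W-X_1$ is independent of $X_1$. By \eqref{eq:avg} and Jensen's inequality,
\[
2\geq\E\left(\frac{X_1}{X_1/d+\E W/d}\right).
\]
Fatou's lemma now gives $\E h(K)\geq1/2-o(1)$.

In \eqref{eq:energy}, keep only the terms in which exactly one of $k,l$ belongs to $\{I,J\}$, and divide by $\wh\pi(I)$. The terms that involve $I$ contribute to $2\,\E U$ the amount
\[
(d-1)\,\E\left[\left(\frac{X_{I,K}}{S_I}+\frac{\wh\pi(K)}{\wh\pi(I)}\,\frac{X_{K,I}}{S_K}\right)h(K)^2\right]\geq2\,\E h(K)^2-o(1).
\]
Here we used \eqref{eq:decouple}, the integrability of $X$, and the fact that $S_I/d$, $S_K/d$, and $\wh\pi(K)/\wh\pi(I)$ tend to one in probability. The terms that involve $J$ obey the same bound, by symmetry and because $\wh\pi(J)/\wh\pi(I)\to1$. Thus $\E h(K)\geq2\,\E h(K)^2-o(1)$, and
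\[
\E\big(h(K)-\tfrac12\big)^2\leq\tfrac14-\tfrac12\E h(K)+o(1)\leq o(1).
\]
Lastly, $\E|W-S/2|/d\leq\E(X_{I,K}|h(K)-\frac12|)+1/d\to0$.
\end{proof}

We can now remove the truncation from \eqref{eq:key} and isolate the main term.

\begin{lemma}\label{lem:log}
In the independent case, $\E\log^2(U/A)=o(s_d^2)$.
\end{lemma}

\begin{proof}
Since $\kappa\to0$, \eqref{eq:key} verifies the hypothesis of Lemma \ref{lem:flat}. Hence
\[
\E\Big(\frac1d\sum_k\big|a_k-\tfrac12\big|\Big)\to0.
\]
It follows that $\bar a\to1/2$, $A\to1/2$, and $R\to0$ in probability. Because $L\geq1/A$ and $\E L\leq2$, we obtain $\E|L-2|\to0$. In particular, $L$ is uniformly integrable, and so is $R\leq L$. The same is true of $1/\bar a$. Indeed, with $m=d\bar a\geq1$, Jensen's inequality gives
\[
L\geq d\,\E\Big(\frac{X_1}{X_1+m}\,\Big|\,\F\Big)\geq\frac1{\bar a}\,\E\Big(\frac X{X+1}\Big).
\]

Let $M=\max\{2,2/\psi(1)\}$. For every $x>0$,
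\[
\log^2x\leq C(x-1)^2+2\log_+^2\big(1/(M^3x)\big).
\]
We take $x=U/A$. The first term has mean $C\kappa\,\E R=o(\kappa)$. The second vanishes unless $U<1/4$, and is therefore at most
\begin{equation}\label{eq:three}
6\log_+^2\frac A{M\bar a}+6\cdot\mathbf 1_{\{U<1/4\}}\log_+^2\frac Sd+6\log_+^2\frac m{MW}.
\end{equation}

Since $A\leq\bar a+\kappa$, the first term of \eqref{eq:three} has mean at most $6\kappa\,\E(1/\bar a;\ \bar a<\kappa)=o(\kappa)$.

For the second, note that each $p_k$ has mean $1/d$ given $\F$ and $S$. Thus
\[
\P(U<\tfrac14\mid\F,S)\leq4\,\E\big(|U-\tfrac12|\,\big|\,\F,S\big)\leq\frac4d\sum_k\big|a_k-\tfrac12\big|.
\]
Moreover, $S$ is independent of $\F$, and $\E\log_+^2(S/d)\leq s_d^2$ because $\E\log S\leq\log d$. So this term has mean $o(s_d^2)$.

For the third, Markov's inequality and $\psi(a_k)\geq a_k\psi(1)$ give
\[
\P(W-X_1<m/M\mid\F)\leq e^{m/M-(m-1)\psi(1)}\leq Ce^{-m\psi(1)/2}.
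\]
Using $W\geq X_1$ and the independence of $X_1$ and $W-X_1$, we find that
\[
\E\Big(\log_+^2\frac m{MW}\,\Big|\,\F\Big)\leq C(1+\log^2m)\,e^{-m\psi(1)/2}\leq\frac C{m^2}=\frac Cd\cdot\frac1{\bar a}\cdot\frac1m.
\]
This has mean $o(1/d)$, since $1/\bar a$ is uniformly integrable and $1/m\leq1$ tends to zero in probability. By Lemma \ref{lem:rows}, each of the error terms is $o(s_d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:rep} and Lemma \ref{lem:log},
\[
\eta=\xi+\log(A/A')+o(s_d)\quad\text{in }L^2,
\]
with an error that does not involve $\theta$. Lemmas \ref{lem:main} and \ref{lem:rows} give $\E\log^2(A/A')\leq(2+o(1))s_d^2$. In particular, for arbitrary vertex weights,
\begin{equation}\label{eq:L2}
\E(\eta-\xi)^2\leq(2+o(1))\,s_d^2.
\end{equation}

For symmetric vertex weights, $\E(\xi\mid\F)=0$, so $\xi$ is orthogonal to $\log(A/A')$. Also, $\E\xi^2=\E\tau^2+2s_d^2$. Therefore
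\[
\E(\eta\xi)=(1+o(1))\,\E\xi^2\qquad\text{and}\qquad\E\eta^2\leq(2+o(1))\,\E\xi^2.
\]
As $\eta$ and $\xi$ have mean zero, this proves the two displayed claims of the theorem.

Now let $\theta$ be constant and $\sigma^2=\Var(X)<\infty$. Theorem \ref{thm:exp}, which is proved below without using the present theorem, gives $\E\eta^2=\E(b_J-b_I)^2+o(1/d)=(4\sigma^2+o(1))/d$. By Lemma \ref{lem:rows}, $\E\xi^2\leq(2\sigma^2+o(1))/d$. Hence
\[
\Corr(\eta,\xi)=(1+o(1))\sqrt{\E\xi^2/\E\eta^2}\leq1/\sqrt2+o(1).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:exp} and Corollary \ref{cor:global}}\label{sec:exp}

Until the proof of the corollary, we assume that $\E X^2<\infty$ and allow dependent pairs. By \eqref{eq:rep}, $\eta-\tau$ does not involve the vertex weights, so we take $\theta\equiv1$. Let
\[
\delta^2=\E(X_1-X_1')^2.
\]
We first bound $\E\eta^2$ from above with the exact constant. We then show that the projection of $\eta$ onto $b_J-b_I$ already attains this bound, which forces the remainder to be small. Since the rows of $Q$ are now dependent, we average over a single undirected edge instead of two rows.

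\begin{lemma}\label{lem:upper}
We have $\E\eta^2\leq(2\delta^2+o(1))/d$, and the conclusions of Lemma \ref{lem:flat} hold.
\end{lemma}

\begin{proof}
Put $w=W-X_1$ and $y=1+w$. The pair $(w,w')$ is independent of $(X_1,X_1')$. For $x\geq0$, define
\[
\varphi_1(x)=\E\frac{X_1(X_1-1)}{X_1+x},\qquad\varphi_2(x)=\E\frac{X_1(X_1'-1)}{X_1+x}.
\]
Both functions are bounded in absolute value by $C/(1+x)$. As $x\to\infty$, dominated convergence gives $x\varphi_1(x)\to\Var(X_1)$ and $x\varphi_2(x)\to\Cov(X_1,X_1')$. The difference of these limits is $\delta^2/2$. Furthermore,
\begin{equation}\label{eq:phi}
1-\varphi_1(x)=(1+x)\,\E\frac X{X+x}\in[c_2,1],\qquad c_2=\E\min\{X,1\}>0.
\end{equation}

Stationarity says that $\sum_{i\sim j}X_{i,j}\,\pi_Q(i)/\pi_Q(j)=S_j$. Averaging over $j$ and the weights gives $\E(X_1W'/W)=1$. On the other hand, by \eqref{eq:phi},
\[
\E\Big(X_1\frac{W'}W\,\Big|\,w,w'\Big)=\frac{y'}y\,\big(1-\varphi_1(w)\big)+\varphi_2(w).
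\]
We add the same identity for the reversed edge. In terms of
\[
\beta=\sqrt{(1-\varphi_1(w))(1-\varphi_1(w'))}\in[c_2,1],\qquad\zeta=\log\frac y{y'}+\frac12\log\frac{1-\varphi_1(w')}{1-\varphi_1(w)},
\]
the result is
\begin{equation}\label{eq:cosh}
\E\big(2\beta(\cosh\zeta-1)\big)=\E\big(2-2\beta-\varphi_2(w)-\varphi_2(w')\big).
\end{equation}
Both $1-\beta$ and the absolute value of the integrand on the right are at most $C(1/y+1/y')$.

Next we compare $\eta$ with $\zeta$. The quantity $|\log((X+x)/(1+x))|$ is at most $|\log X|$ for all $x\geq0$, and at most $2|X-1|/(1+x)$ for $x\geq1$. Together with the bounds on $\varphi_1$, this gives
\begin{equation}\label{eq:etazeta}
\E(\eta-\zeta)^2\leq C\,\E(1/y^2).
\end{equation}
By \eqref{eq:avg} and \eqref{eq:phi},
\begin{equation}\label{eq:fosterphi}
\E\big(d\,(1-\varphi_1(w))/y\big)\leq2,
\end{equation}
and so $\E(1/y)\leq C/d$. Thus \eqref{eq:cosh} and \eqref{eq:etazeta} show that $\E\zeta^2$ and $\E\eta^2$ are $O(1/d)$. Since $S/S'\to1$ in probability, the hypothesis of Lemma \ref{lem:flat} holds.

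It remains to identify the constant. By Lemma \ref{lem:flat}, $d/y\to2$ in probability. The non-negative variable in \eqref{eq:fosterphi} therefore tends to $2$ in probability and has mean at most $2$, so it converges in $L^1$. In particular, $d/y$ is uniformly integrable. It follows that the right-hand side of \eqref{eq:etazeta} is $o(1/d)$, and that $d$ times the right-hand side of \eqref{eq:cosh} tends to
\[
4\Var(X_1)-4\Cov(X_1,X_1')=2\delta^2.
\]
Choose a constant $C_0$ such that $x^2\leq2c_2(\cosh x-1)$ whenever $x^2\geq C_0$. Then
\[
\zeta^2\leq2\beta(\cosh\zeta-1)+(1-\beta)\min\{\zeta^2,C_0\}.
\]
The last term has mean $o(1/d)$, because $d(1-\beta)$ is uniformly integrable and $\zeta\to0$ in probability. Hence $\E\zeta^2\leq(2\delta^2+o(1))/d$, and the same bound holds for $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $K$ be a uniformly random neighbor of $J$ other than $I$, and let $\Delta=X_{J,K}-X_{K,J}$. A tilde will denote quantities computed after swapping $X_{J,K}$ and $X_{K,J}$. By exchangeability, the swap preserves the joint law of the weights and $(I,J,K)$.

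The function $Qh$ equals $W$ at $I$, equals $-W'$ at $J$, and vanishes elsewhere. The function $(\wt Q-Q)h$ equals $\Delta(1-h(K))$ at both $J$ and $K$, and vanishes elsewhere. If $\wt\pi$ is the invariant distribution of $\wt Q$, then $\wt\pi\wt Qh=0$ reads
\[
\wt\pi(I)\,W-\wt\pi(J)\,W'+\big(\wt\pi(J)+\wt\pi(K)\big)\Delta\,(1-h(K))=0.
\]
Dividing by $\wt\pi(J)W'$, we obtain
\[
1-e^{\eta-\wt\eta}=\Delta\left(1+\frac{\wt\pi(K)}{\wt\pi(J)}\right)\frac{1-h(K)}{W'}.
\]
This shows that $(\wt\eta-\eta)\Delta\geq0$. By Lemmas \ref{lem:flat} and \ref{lem:upper}, we have $\wt\pi(K)/\wt\pi(J)\to1$, $h(K)\to1/2$, and $W'/d\to1/2$ in probability. Hence $d(\wt\eta-\eta)-2\Delta\to0$ in probability, and Fatou's lemma gives
\[
\E\big(\eta\,(X_{K,J}-X_{J,K})\big)=\tfrac12\E\big((\wt\eta-\eta)\Delta\big)\geq(\delta^2-o(1))/d.
\]

The edge $\{I,J\}$ itself contributes $O(d^{-3/2})$ to $\E(\eta b_J)$, by Lemma \ref{lem:upper} and the Cauchy--Schwarz inequality. Using the symmetry under reversal of the edge, we conclude that
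\[
\E\big(\eta\,(b_J-b_I)\big)=2\,\E(\eta b_J)\geq(2\delta^2-o(1))/d.
\]
A direct computation gives $\E(b_J-b_I)^2=2(d+1)\delta^2/d^2$. Together with Lemma \ref{lem:upper}, this yields
\[
\E\big(\eta-(b_J-b_I)\big)^2\leq\frac{2\delta^2-4\delta^2+2\delta^2+o(1)}d=o(1/d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
For a random function $\Psi$ on $[n]$ that is determined by the weights, the Poincar\'e inequality of $G$ gives
\begin{equation}\label{eq:poincare}
\E\Var_u(\Psi)\leq\frac1{2\gamma}\,\E\big(\Psi(J)-\Psi(I)\big)^2.
\end{equation}
In case (a), take $\Psi=\log(\pi_Q/\nu_q)$. By \eqref{eq:L2} and Lemma \ref{lem:rows}, the right-hand side of \eqref{eq:poincare} tends to zero.

In case (b), take $\Psi=\log(\pi_Q/\nu_\theta)-b$. By Theorem \ref{thm:exp}, the right-hand side is $o(1/(d\gamma))=o(1)$. In addition, $\E\Var_u(b)\leq\delta^2/d\to0$.

In both cases we can pass between $\nu_q$ and $\nu_\theta$, because $\E\Var_u(\log(\nu_q/\nu_\theta))\leq s_d^2\to0$. Finally, each of $\log\pi_Q$ and $\log\nu_q$ differs from $-\log\theta$ by a function whose variance under $u$ tends to zero in probability. If $\Var_u(\log\theta)$ is bounded away from zero, then their correlation tends to one.
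\end{proof}

\end{document}
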